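# Reduced adjoint systems of polylogarithmic order for the Burgers equation with Gevrey actuators, uniformly in the viscosity

Claude

*Autonomous unpublished manuscript*

In this paper we determine how far the adjoint equation can be reduced in optimal control of the periodic Burgers equation, provided that the state equation is solved exactly. We consider potential flows in $d$ dimensions on a fixed time interval, with bounded initial velocities, bounded control energy and finitely many actuators of Gevrey class $\gamma\in(1,2)$. We construct a reduced adjoint system of order $O(|\log\varepsilon|^{2d\gamma(3\gamma-2)})$ with gradient error $\varepsilon$ for residuals whose divergence has bounded mass. The bound is uniform in the viscosity, shocks are allowed, and the reduced system matrices do not depend on the state. For a fixed family of actuators the minimal order is shown to be $|\log\varepsilon|^{2d+o(1)}$. In contrast, for distributed observation no projection onto fixed subspaces converges uniformly in the viscosity.

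Keywords: Optimal control, adjoint equation, model reduction, Burgers equation, vanishing viscosity

AMS Subject Classification: 49M05; 35Q35; 41A46; 93B11; 93C20

## 1 Introduction

Model reduction is well understood for linear diffusion problems. With finitely many inputs and outputs, their Hankel singular values decay exponentially in the square root of the order [13]. For transport dominated problems, the error of approximation from a linear subspace may decay only algebraically [11]. This obstruction is known as the Kolmogorov barrier, and the methods proposed to overcome it are surveyed in [6]. In optimal control it concerns the adjoint equation as well, whose coefficients become discontinuous when shocks form [3].

De Los Reyes and Stykel [4] suggested solving the nonlinear state equation in full and reducing only the linear adjoint equation. To perform the reduction just once, they compute the projection matrices by balanced truncation, with the state-dependent terms left out. Their method performs well for the Burgers equation at small viscosities. Its error bound, however, contains terms that do not vanish as the reduced order grows and that depend exponentially on the norm of the stiffness matrix. This leaves open whether a small adjoint system with state-independent dynamics can deliver accurate gradients when convection dominates.

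We answer this question for the periodic Burgers equation with finitely many Gevrey actuators, assuming a potential flow. The idea is to lift the adjoint equation to the phase space of positions and velocities. There the state drops out of the differential operator exactly, for every viscosity $\nu$, and remains only in the input map. Fix the horizon and a bound on the initial velocity and the control. Measure the gradient error $\varepsilon$ relative to the mass of the divergence of the residual, and put $L=\log(1/\varepsilon)$. We prove the following.

- For actuators of Gevrey class $\gamma\in(1,2)$, the order $O(L^{2d\gamma(3\gamma-2)})$ suffices for all $\nu\in(0,1]$ (Theorem 3.8). For actuators that belong to all these classes, such as analytic functions or suitable bump functions, this is $L^{2d+o(1)}$.
- The exponent $2d$ cannot be lowered in general, even by time-varying models that are recomputed for each state (Theorem 4.1).
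- For distributed observation, a constant, state-independent input map leaves an error that is bounded below, whatever the order, once $\nu$ is small (Theorem 4.2). This applies to every choice of fixed projection matrices in the scheme of [4].

Among recent work, the closest is [1], where state and adjoint of a linear advection problem are reduced by shifted proper orthogonal decomposition and the method is studied numerically. Width estimates for nonlinear control systems are given in [16], and output error bounds for quadratic bilinear systems in [14]. We are not aware of an earlier superalgebraic rate for reduced adjoints that is uniform in the viscosity in the presence of shocks.

Several of our tools are classical. We use the Cole–Hopf transformation [7] and the differential polynomials of the Burgers hierarchy [12]. Liouville formulations of inviscid Hamilton–Jacobi equations appear in [9], and phase space measures built from viscous adjoints in [2, 5]. Our lifting identity is an imaginary-time form of the commutator calculation behind Egorov's theorem [17]. The energy estimate with decreasing Gevrey radius follows [10]. The main work is to truncate the lifted equation with an error that does not depend on $\nu$ or on the regularity of the state.

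Section 2 states the control problem and defines reduced adjoint systems. In Section 3 we construct such a system, estimate its error and use it in a descent method. The lower bounds are proved in Section 4.

## 2 Optimal control problem

Let $\Omega=(\mathbb R/2\pi\mathbb Z)^d$. We write $|\cdot|$ for the Euclidean norm and, for multi-indices $\beta,\kappa$, for their length. We fix
$$\gamma\in(1,2),\qquad \theta=1/\gamma,\qquad \delta=1-\theta .$$
For a periodic function of any number of variables let
$$\|f\|_\sigma=\sum_k|\hat f(k)|\,e^{\sigma|k|^\theta}.$$
This norm is submultiplicative, and $f$ is of Gevrey class $\gamma$ if and only if it is finite for some $\sigma>0$. We will use
$$\sup_{\lambda\ge0}\lambda^je^{-\sigma\lambda^\theta}=\big(\gamma j/(e\sigma)\big)^{\gamma j}. \tag{1}$$
There are cutoff functions that belong to all Gevrey classes $\gamma>1$ simultaneously [8, Section 1.3].

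### 2.1 *State equation*

For $0<\nu\le1$ consider
$$\partial_ty+(y\cdot\nabla)y=\nu\Delta y+\nabla F,\qquad y(0)=\nabla G,\qquad F(t,x)=\sum_{j=1}^mu_j(t)B_j(x) \tag{2}$$
in $(0,T)\times\Omega$. The actuator potentials $B_j$ are real and of Gevrey class $\gamma$, and $G$ is Lipschitz on $\Omega$ with $G(0)=0$. Given $R>0$, we call $(G,u)$ *admissible* if
$$\|\nabla G\|_\infty\le R,\qquad \|u\|_{L^2(0,T)}\le R .$$
The constants $c,C>0$ may depend on $d,\gamma,T,R$ and the $B_j$. They never depend on $\nu$ or on the admissible pair.

Put $D=-2\nu\nabla$. By the Cole–Hopf transformation, $y=D\varphi/\varphi$, where $\varphi>0$ solves
$$\mathcal P\varphi:=\Big(\partial_t-\nu\Delta+\frac F{2\nu}\Big)\varphi=0,\qquad \varphi(0)=e^{-G/2\nu}. \tag{3}$$
The operator $\mathcal L=\partial_t+y\cdot\nabla-\nu\Delta$ satisfies
$$\mathcal L(\psi/\varphi)=(\mathcal P\psi)/\varphi. \tag{4}$$
The maximum principle gives
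$$\|f(t)\|_\infty\le\|f(s)\|_\infty+\int_s^t\|\mathcal Lf\|_\infty\,d\tau . \tag{5}$$

*Example 2.1* If $d=1$ and $G,B_j$ are even, then (2) is the Burgers equation on $(0,\pi)$ with homogeneous Dirichlet conditions. Every bounded initial velocity and every Gevrey force profile with compact support in $(0,\pi)$ arises in this way.

### 2.2 *Control problem*

We minimize
$$\mathcal J(u)=\frac12\int_0^T\|\mathcal Cy-z\|^2dt+\frac\alpha2\|u\|^2_{L^2(0,T)},$$
where $\alpha>0$ and $\mathcal C$ is a bounded operator from $L^2(\Omega)^d$ into a Hilbert space. On gradient fields, the linearization of (2) is $\hat y\mapsto\partial_t\hat y+\nabla(y\cdot\hat y)-\nu\Delta\hat y$. Hence $\mathcal J'(u)=\alpha u+w$, where
$$-\partial_tp-y\operatorname{div}p-\nu\Delta p=r,\qquad p(T)=0,\qquad w_j(s)=\int_\Omega\nabla B_j\cdot p(s)\,dx, \tag{6}$$
with the residual $r=\mathcal C^\star(\mathcal Cy-z)$.

We regard (6) as a system with input $r\in L^2((0,T)\times\Omega)^d$ and output $w$. Inputs are measured by
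$$\|r\|_*=\int_0^T\|\operatorname{div}r(t)\|_{\mathcal M}\,dt,$$
where $\|\cdot\|_{\mathcal M}$ is the total variation norm of a measure.

Let $h_j(t,x;s)$ solve $\mathcal Lh_j=0$ for $t>s$, with $h_j(s,\cdot\,;s)=B_j$. Then $\nabla h_j$ solves the homogeneous linearized equation, so that
$$w_j(s)=-\int_s^T\big\langle\operatorname{div}r(t),\,h_j(t,\cdot\,;s)\big\rangle\,dt. \tag{7}$$

*Example 2.2* In each of the following cases $\|r\|_*\le R_1$ for all $\|u\|_{L^2}\le R$, with $R_1$ independent of $\nu$.

(i) There are finitely many sensors $(\mathcal Cy)_i=\int c_i\cdot y\,dx$, each $\operatorname{div}c_i$ is a finite measure, and $z\in L^2$. For $d=1$ this includes averages over intervals. The bound holds because $y$ is bounded by (5).

(ii) The whole state is observed, that is, $\mathcal C=I$. Moreover, $\|z\|_*<\infty$ and the distribution $\Delta G$ is bounded above, which allows initial shocks. Here $\mathcal L\operatorname{div}y=\Delta F-|\nabla y|^2\le\Delta F$. Thus $\operatorname{div}y$ is bounded above, and since it has mean zero, it is bounded in $L^1$.

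### 2.3 *Reduced adjoint systems*

A *reduced adjoint of order $\ell$* is a system
$$-\dot{\tilde p}=\tilde A(t)^\top\tilde p+\tilde C(t)r(t),\qquad\tilde p(T)=0,\qquad\tilde w=\tilde B(t)^\top\tilde p, \tag{8}$$
with $\tilde p(t)\in\mathbb R^\ell$ and linear input maps $\tilde C(t)$. At finitely many instants, $\tilde p$ may be multiplied by a transfer matrix. All coefficients may depend on $\nu,G,u$, and hence on the whole state trajectory, but not on $r$.

The system has *error $\varepsilon$* if
$$\|w-\tilde w\|_{L^2(0,T)}\le\varepsilon\|r\|_*$$
for all admissible pairs and all $r$. We denote by $\ell(\varepsilon)$ the least $\ell$ such that, for every $\nu\in(0,1]$, there is a reduced adjoint of order $\ell$ with error $\varepsilon$.

## 3 Phase space descent method

By (7), it suffices to approximate the kernels $h_j$ in the maximum norm. We drop the index $j$ from $h_j$ and $B_j$.

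Replacing $y(t)$ by $\tau y(\tau t)$ changes $\nu,G,u(t),T$ into $\tau\nu,\tau G,\tau^2u(\tau t),T/\tau$, and only reparametrizes time in $h$ and $\varphi$. With a fixed small $\tau$, we may therefore assume in the construction that
$$\|\nabla G\|_\infty+\int_0^T\|\nabla F\|_\infty\,dt\le\tfrac12. \tag{9}$$

Fix a periodic map $V:\mathbb R^d\to\mathbb R^d$ of Gevrey class $\gamma$ with $V(v)=v$ for $|v|\le3$. Choose $\sigma_0>0$ such that the $B_j$ and the components of $V$ have finite norm $\|\cdot\|_{2\sigma_0}$. By (1),
$$\sum_{|\kappa|=j}\|\partial^\kappa F(t)\|_{\sigma_0}/\kappa!\le|u(t)|\,C^jj!^{\gamma-1}.$$
For $i\in\{1,2\}$ and $i\le j\le q$ we have $j!\le2q^{j-i}$. Summing a geometric series, we find $c_0>0$ such that
$$\sum_{i\le|\kappa|\le q}(2\nu)^{|\kappa|-1}\lambda^{|\kappa|}\frac{\|\partial^\kappa F(t)\|_{\sigma_0}}{\kappa!}\le C|u(t)|\,\nu^{i-1}\lambda^i\qquad\text{if }\ 0\le\nu\lambda q^{\gamma-1}\le c_0 . \tag{10}$$

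We also use Cauchy's estimates in the following form. If $f$ is holomorphic with $|f|\le A$ on the ball $|\zeta|\le\lambda$ of $\mathbb C^d$, and $f_j$ is its homogeneous part of degree $j$, then
$$|f_j(\zeta)|\le A(|\zeta|/\lambda)^j,\qquad|\partial^\beta f(0)|\le A\big(\sqrt d\,|\beta|/\lambda\big)^{|\beta|}. \tag{11}$$

### 3.1 *Lifting to phase space*

For $t>0$ define $\mu_\beta=D^\beta\varphi/\varphi$. Since $\mu_0=1$ and $\mu_{\beta+e_j}=(y_j+D_j)\mu_\beta$, these functions are polynomials in $y$ and its spatial derivatives. For a polynomial $a=\sum a_\beta(t,x)v^\beta$ in $v\in\mathbb R^d$ put
$$Qa=\sum_\beta a_\beta\mu_\beta .$$
For $\nu=0$ this would be $a(t,x,y(t,x))$.

LEMMA 3.1 *We have $\mathcal LQa=Q(\partial_ta+\mathcal Ka)$, with the state-independent operator*
$$\mathcal Ka=v\cdot\nabla_xa-\nu\Delta_xa+\sum_{\kappa\ne0}(-2\nu)^{|\kappa|-1}\frac{\partial^\kappa F}{\kappa!}\,\partial_v^\kappa a. \tag{12}$$

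*Proof* By (4) it suffices to compute
$$\mathcal P(a_\beta D^\beta\varphi)=(\partial_ta_\beta-\nu\Delta a_\beta)D^\beta\varphi+\nabla a_\beta\cdot DD^\beta\varphi+a_\beta\mathcal PD^\beta\varphi .$$
Since $D^\beta\mathcal P\varphi=0$, the Leibniz rule gives
$$\mathcal PD^\beta\varphi=\frac{FD^\beta\varphi-D^\beta(F\varphi)}{2\nu}=\sum_{0\ne\kappa\le\beta}\binom\beta\kappa(-2\nu)^{|\kappa|-1}\partial^\kappa F\,D^{\beta-\kappa}\varphi .$$
The claim follows from $\partial_v^\kappa v^\beta/\kappa!=\binom\beta\kappa v^{\beta-\kappa}$. □

The next lemma shows that the $\mu_\beta$ behave like moments of a velocity distribution, even inside a shock layer.

LEMMA 3.2 *Let $0<t\le T$, $x\in\Omega$ and $q\ge2$. There are a random vector $\Xi\in\mathbb R^d$ and a random polynomial $E$ with bounded coefficients such that the entire function*
$$Z(\zeta)=\mathbb E\exp\big(\zeta\cdot\Xi+E(\zeta)\big)$$
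*satisfies $\partial^\beta Z(0)=\mu_\beta(t,x)$ for $|\beta|\le q$. Moreover,*
$$\mathbb E\,e^{\zeta\cdot\Xi}\le\exp(|\zeta|+\nu|\zeta|^2/t)\qquad\text{for }\zeta\in\mathbb R^d, \tag{13}$$
$$|E(\zeta)|\le C\nu|\zeta|^2/t\qquad\text{for }\zeta\in\mathbb C^d\text{ with }\nu|\zeta|q^{\gamma-1}\le c_0 . \tag{14}$$

*Proof* Let $b$ be a standard Brownian bridge on $[0,t]$, with law $P$. The Feynman–Kac formula reads
$$\varphi(t,x)=(4\pi\nu t)^{-d/2}\iint e^{-S(x)/2\nu}\,d\xi\,dP(b),$$
where $\xi$ ranges over $\mathbb R^d$ and
$$S(x)=\frac{|x-\xi|^2}{2t}+G(\xi)+\int_0^tF\Big(\tau,\ \xi+\frac\tau t(x-\xi)+\sqrt{2\nu}\,b_\tau\Big)d\tau .$$
Normalize $e^{-S(x)/2\nu}d\xi\,dP$ to a probability measure, and set
$$\Xi=\nabla S(x),\qquad E(\zeta)=\sum_{2\le|\kappa|\le q}(-2\nu)^{|\kappa|-1}\partial^\kappa S(x)\frac{\zeta^\kappa}{\kappa!}.$$
Then $\zeta\cdot\Xi+E(\zeta)$ is the Taylor polynomial of degree $q$ of $(S(x)-S(x-2\nu\zeta))/2\nu$. Differentiation under the integral gives $\partial^\beta Z(0)=\mu_\beta$. The first term of $S$ contributes $-\nu\,\zeta\cdot\zeta/t$ to $E$, the second contributes nothing, and the third is covered by (10). This proves (14).

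Let $\eta=(x-\xi)/t$. By (9), $|\Xi-\eta|\le\frac12$. Given $b$, the density of $\eta$ is proportional to
$$\exp\Big(-\frac t{2\nu}\big(\tfrac12|\eta|^2+f(\eta)\big)\Big),$$
where $f$ has Lipschitz constant at most $\frac12$, again by (9). Rotate coordinates so that $\zeta=|\zeta|e_1$, and condition also on $\eta_2,\dots,\eta_d$. The ratio of the density of $\eta_1$ to the normal density with mean $\frac12$ and variance $2\nu/t$ is nonincreasing. So $\eta_1$ is stochastically dominated by this normal law, and $\mathbb Ee^{\zeta\cdot\eta}\le\exp(|\zeta|/2+\nu|\zeta|^2/t)$. This yields (13). □

### 3.2 *The reduced system*

For a large integer $N$ put
$$J=20N,\qquad K=\lfloor\theta\sigma_0N^\theta\rfloor,\qquad\Lambda=J^2N^{4\delta},\qquad t_0=\min\Big\{N^{-2\delta},\frac1{\nu\Lambda}\Big\}.$$
We call $\nu$ *small* if $\nu J^2\le N^{-2\delta}$. In that case $t_0=N^{-2\delta}$, and otherwise $\nu t_0=1/\Lambda$. Because the initial velocity is rough, the interval $(0,t_0)$ is treated separately.

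**Algorithm 3.3** Reduced kernel

Starting at time $s>0$, solve $\partial_ta+P_i\mathcal K_ia=0$ in a space $X_i$, and put $\tilde h(t,\cdot\,;s)=Q_ia(t)$. Here $P_i$ deletes all basis functions outside $X_i$, and the data are as follows.

1. For $t<t_0$ use
$$X_0=\operatorname{span}\{e^{ik\cdot x}v^\beta:|k|\le N,\ |\beta|\le K\},\qquad\mathcal K_0=\mathcal K,\qquad Q_0=Q.$$
If $s<t_0$, start from $P_0B$.

2. For $t\ge t_0$ and small $\nu$ use
$$X_1=\operatorname{span}\{e^{i(k\cdot x+n\cdot v)}:k,n\in\mathbb Z^d,\ |(k,n)|\le N\}.$$
Obtain $\mathcal K_1$ from (12) by restricting the sum to $|\kappa|\le J$ and replacing the factor $v$ by $V_N(v)=\sum_{|l|\le N}\hat V(l)e^{il\cdot v}$. Set
$$Q_1\big(f(x)e^{in\cdot v}\big)=f\,\Phi(in),\qquad\Phi(\zeta)=\sum_{|\beta|\le J}\mu_\beta\frac{\zeta^\beta}{\beta!}.$$
If $s\ge t_0$, start from $P_1B$. Otherwise apply the transfer $a\mapsto P_1[a(x,V(v))]$ at $t_0$.

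3. For $t\ge t_0$ and all other $\nu$ use
$$X_2=\operatorname{span}\{e^{ik\cdot x}:|k|\le C_0\Lambda^\gamma\},\qquad\mathcal K_2=-\nu\Delta+\frac F{2\nu},\qquad Q_2a=\frac a\varphi,$$
with a large constant $C_0$. If $s\ge t_0$, start from $P_2(B\varphi(s))$. Otherwise apply the transfer $a\mapsto P_2(\varphi\,Qa)$ at $t_0$.

All these maps preserve real-valued functions.

### 3.3 *Convergence analysis*

In the following lemmas $N$ is sufficiently large. This threshold and the terms $o(K)$, as $N\to\infty$, are uniform in $\nu$, $s$ and the admissible pair.

LEMMA 3.4 *For $0<t\le t_0$ let*
$$\rho(t)=N^{-3\delta/2}(t_0t)^{-1/2},\qquad[a]_t=\sum_\beta\|a_\beta\|_{\sigma_0}\,\rho(t)^{|\beta|}.$$
*Then $\rho\ge N^{\delta/2}$. For $s\le t\le t_0$, the solution in step 1 satisfies*
$$[a(t)]_t\le e^{o(K)},\qquad\|h(t,\cdot\,;s)-Qa(t)\|_\infty\le e^{-K+o(K)}.$$

*Proof* The function $\rho$ decreases to $N^{-3\delta/2}/t_0\ge N^{\delta/2}$. We also have $\nu t_0\le N^{-2-4\delta}$.

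We first bound the moments. Let $q=K+1$, $1\le j=|\beta|\le q$ and $\lambda=\min\{j,\sqrt{jt/\nu}\}$. Then
$$\nu\lambda q^{\gamma-1}\le\sqrt{\nu t_0}\;q^{\gamma-1/2}\le CN^{-\theta/2}\le c_0 ,$$
so Lemma 3.2 gives $|Z|\le C^j$ for $|\zeta|\le\lambda$. By (11), $|\mu_\beta|\le(C\max\{1,\sqrt{\nu q/t}\})^j$. Both entries of the maximum are at most $N^{-\delta/2}\rho(t)$. Hence
$$\|\mu_\beta(t)\|_\infty\le(\rho(t)/e)^{|\beta|}\qquad\text{for }|\beta|\le K+1. \tag{15}$$

Next let $\mathcal K'=\mathcal K+\nu\Delta_x$. On $X_0$ we have
$$[v\cdot\nabla_xa]_t\le dN\rho\,[a]_t,\qquad[\partial_v^\kappa a]_t\le(K/\rho)^{|\kappa|}[a]_t .$$
Since $\nu K^\gamma/\rho\le CN^{1+3\delta/2}\nu t_0\to0$, estimate (10) applies with $\lambda=K/\rho$ and $q=K$. It yields
$$[\mathcal K'a]_t\le\Gamma(t)[a]_t,\qquad\Gamma=dN\rho+C|u|KN^{-\delta/2}.$$
As $N\int_0^{t_0}\rho\,dt=2N^{\theta-\delta/2}$, we have $\int_0^{t_0}\Gamma\,dt=o(K)$. Neither the diffusion nor the decrease of $\rho$ increases $[a]_t$. Gronwall's inequality now gives the first assertion.

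By Lemma 3.1, $\mathcal LQa=Q(I-P_0)\mathcal K'a$. Every term of $(I-P_0)\mathcal K'a$ has $|k|>N$ or $|\beta|=K+1$. From (15) and $\sigma_0N^\theta\ge K$ we obtain
$$\|\mathcal LQa\|_\infty\le e^{-K}\,\Gamma(t)\,[a]_t .$$
Also $\|B-P_0B\|_\infty\le Ce^{-K}$. The second assertion follows from (5). □

We next show that, for small $\nu$, the velocity variable can be made periodic at almost no cost.

LEMMA 3.5 *Let $\nu$ be small and $t\ge t_0$, and take $Z$ from Lemma 3.2 with $q=J+1$. Then $|\Phi(in)|\le C$ for $|n|\le2N$. For $|n|\le N$ and $|\beta|\le K$,*
$$\Big|\sum_{|l|\le N}\widehat{V^\beta}(l)\,\Phi(i(n+l))-\partial^\beta Z(in)\Big|\le C^{|\beta|+1}e^{-K}, \tag{16}$$
$$\Big|\sum_{|\kappa|\le J}\mu_{\kappa+e_j}\frac{(in)^\kappa}{\kappa!}-\partial_jZ(in)\Big|\le Ce^{-J}. \tag{17}$$

*Proof* We have $\nu J^2\le t$ and $\nu J^\gamma\to0$. Lemma 3.2 therefore gives
$$|E(\zeta)|\le C,\qquad|Z(\zeta)|\le Ce^{|\operatorname{Re}\zeta|}\qquad\text{for }|\zeta|\le2J. \tag{18}$$
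In particular, $Z$ and $\partial_jZ$ are bounded by $Ce^J$ on $|\zeta|\le J$. By (11), on $|\zeta|\le2N$ they differ from their Taylor polynomials of degree $J$ by at most $Ce^J10^{-J}\le Ce^{-J}$. This proves (17) and the bound on $\Phi(in)$. Since $\|V^\beta\|_{\sigma_0}\le C^{|\beta|}$, it also allows us to replace $\Phi$ by $Z$ in (16).

Fix a realization of $(\Xi,E)$. The function $A(l)=e^{E(i(n+l))}$ is bounded by $C$ for complex $|l|\le2N$. Let $A_K$ be its Taylor polynomial of degree $K$. By (11),
$$|\mathbf 1_{\{|l|\le N\}}A(l)-A_K(l)|\le C(|l|/N)^K\qquad\text{for all }l\in\mathbb Z^d .$$
By (1) and the choice of $K$,
$$\sum_l|\widehat{V^\beta}(l)|\,(|l|/N)^K\le C^{|\beta|}e^{-K}.$$
Hence, up to an error $C^{|\beta|+1}e^{-K}$, the sum
$$\sum_{|l|\le N}\widehat{V^\beta}(l)\,e^{i(n+l)\cdot\Xi}A(l) \tag{19}$$
equals $e^{in\cdot\Xi}\,[A_K(-i\nabla)V^\beta](\Xi)$. If $|\Xi|\le2$, then $V^\beta(v)=v^\beta$ near $\Xi$. Since $|\beta|\le K$, the last expression is then exactly
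$$(-i\partial_l)^\beta\big[e^{i(n+l)\cdot\Xi}A(l)\big]_{l=0}=\partial_\zeta^\beta e^{\zeta\cdot\Xi+E(\zeta)}\big|_{\zeta=in}. \tag{20}$$

It remains to treat the event $|\Xi|>2$. The sum (19) is bounded by $C^{|\beta|+1}$. By (11), $|\partial^\kappa A(0)|\le C$ for $|\kappa|\le K$, so (20) is bounded by $C(1+|\Xi|)^K\le Ce^{K|\Xi|}$. Choose finitely many unit vectors $e$ with $\max_e e\cdot v\ge\frac34|v|$ for all $v$. Then (13) gives $\mathbb Ee^{3J|\Xi|/4}\le Ce^J$, and so
$$\mathbb E\big[e^{K|\Xi|};\,|\Xi|>2\big]\le Ce^{-J/2+2K}\le Ce^{-K}.$$
Taking expectations in (19) and (20) proves (16). □

LEMMA 3.6 *If $\nu$ is small, then $\|h(t,\cdot\,;s)-\tilde h(t,\cdot\,;s)\|_\infty\le e^{-cK}$ for $t\ge s_0:=\max\{s,t_0\}$.*

*Proof* By Lemma 3.5,
$$\|Q_1f\|_\infty\le C\sum|\hat f(k,n)| \tag{21}$$
whenever $f$ contains only frequencies $|n|\le2N$ in $v$.

*Starting value.* Let $s<t_0$, and let $a^-=\sum a_\beta v^\beta$ be the result of step 1 at $t_0$. Let $f$ be the truncation of $a^-(x,V(v))$ to $|n|\le N$, so that $a(t_0)=P_1f$. Since $\rho(t_0)\to\infty$, Lemma 3.4 gives
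$$\|f\|_{\sigma_0}\le\sum_\beta\|a_\beta\|_{\sigma_0}C^{|\beta|}\le e^{o(K)}.$$
By (16) with $n=0$ and by (21), both $Q_1f-Qa^-$ and $Q_1(f-P_1f)$ are bounded by $e^{-K+o(K)}$. Thus
$$\|a(s_0)\|_{\sigma_0}\le e^{o(K)},\qquad\|h(s_0,\cdot\,;s)-Q_1a(s_0)\|_\infty\le e^{-K+o(K)}. \tag{22}$$
For $s\ge t_0$ these bounds are immediate, because $\Phi(0)=1$.

*Regularity.* Write $\omega=(k,n)$ and $\langle\omega\rangle=1+|\omega|$, and set
$$W(\omega)=e^{\sigma(t)\langle\omega\rangle^\theta},\qquad\sigma(t)=\sigma_0\exp\Big(-C_1\int_0^t(1+|u|)\,d\tau\Big).$$
The first order part of $\mathcal K_1$ is $X\cdot\nabla_{x,v}$, with the real divergence-free field $X=(V_N(v),\nabla F(t,x))$. Its Fourier matrix $M_{\omega\omega'}=i\hat X(\omega-\omega')\cdot\omega'$ is therefore skew-Hermitian. In the derivative of $\frac12\|W\hat a\|_{\ell^2}^2$ it contributes only through the entries $(W(\omega)/W(\omega')-1)M_{\omega\omega'}$.

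Put $l=\omega-\omega'$. We have
$$|\langle\omega\rangle^\theta-\langle\omega'\rangle^\theta|\le\min\{|l|^\theta,\ |l|\langle\omega'\rangle^{\theta-1}\},\qquad\langle\omega'\rangle\le\langle l\rangle\langle\omega\rangle .$$
So these entries are bounded by
$$\sigma\,|\hat X(l)|\,\langle l\rangle^2e^{\sigma_0|l|^\theta}\,\langle\omega\rangle^{\theta/2}\langle\omega'\rangle^{\theta/2}.$$
By Young's inequality, their contribution is at most $C\sigma(1+|u|)\|\langle\omega\rangle^{\theta/2}W\hat a\|_{\ell^2}^2$. For a fixed large $C_1$ it is absorbed by the term containing $\dot\sigma$.

The diffusion is dissipative. By (10), the terms with $|\kappa|\ge2$ have norm at most $C|u|\nu N^2\le C|u|$ on $X_1$ with the weighted norm. Hence $\|W\hat a(t)\|_{\ell^2}\le e^{o(K)}$. The weighted norm of $\mathcal K_1a$ is larger by at most a factor $C(1+|u|)N^2$. Since $\sigma(t)\ge c$, the Cauchy–Schwarz inequality and (21) give
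$$\sum_\omega|\hat a(\omega)|\le e^{o(K)},\qquad\|Q_1(I-P_1)\mathcal K_1a\|_\infty\le(1+|u|)e^{-cK}. \tag{23}$$

*Consistency.* Let $f=e^{i(k\cdot x+n\cdot v)}\in X_1$ and
$$\Pi(\zeta)=\sum_{1\le|\kappa|\le J}(-2\nu)^{|\kappa|-1}\partial^\kappa F\,\frac{\zeta^\kappa}{\kappa!}.$$
Apply Lemma 3.1 to the Taylor polynomial of degree $J$ of $f$ in $v$. This gives
$$\mathcal LQ_1f=e^{ik\cdot x}\Big[\sum_jik_j\sum_{|\kappa|\le J}\mu_{\kappa+e_j}\frac{(in)^\kappa}{\kappa!}+\nu|k|^2\Phi(in)+(\Pi\Phi)_{\le J}(in)\Big],$$
where the subscript denotes truncation at degree $J$. On the other hand,
$$Q_1\mathcal K_1f=e^{ik\cdot x}\Big[\sum_jik_j\sum_{|l|\le N}\hat V_j(l)\Phi(i(n+l))+\nu|k|^2\Phi(in)+(\Pi\Phi)(in)\Big].$$
By (16) and (17), the first terms differ by at most $CNe^{-K}$. On $|\zeta|\le J$ we have $|\Pi|\le C|u|J$ by (10), and $|\Phi|\le CJe^J$ by (11) and (18). So the last terms differ by at most $C|u|J^2e^J20^{-J}$.

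Now
$$\mathcal LQ_1a=Q_1(I-P_1)\mathcal K_1a+\sum_\omega\hat a(\omega)\,(\mathcal LQ_1-Q_1\mathcal K_1)e^{i\omega\cdot(x,v)} .$$
With (23) we obtain $\|\mathcal LQ_1a\|_\infty\le(1+|u|)e^{-cK}$. The lemma follows from (5) and (22). □

LEMMA 3.7 *If $C_0$ is large enough, the conclusion of Lemma 3.6 also holds when $\nu$ is not small.*

*Proof* In this case $1/\nu\le1/(\nu t_0)=\Lambda$. Let $|f|_\sigma$ be the $\ell^2$ norm of $\hat f(k)e^{\sigma|k|^\theta}$, so that $|fg|_\sigma\le\|f\|_\sigma|g|_\sigma$. Use the radius $\sigma(t)=\sigma_0\min\{1,t/t_0\}$ in the energy estimate for the Fourier–Galerkin approximations of (3). For $t<t_0$,
$$\dot\sigma|k|^\theta\le\nu|k|^2+\frac{\sigma_0^2}{4\nu t_0^2}.$$
Passing to the limit, we get $|\varphi(t)|_{\sigma_0}\le e^{C\Lambda}$ for $t\ge t_0$. The maximum principle gives $\varphi\ge e^{-C\Lambda}$.

Step 3 starts at $s_0$ from $P_2\psi$, where $\psi=B\varphi(s)$ or $\psi=\sum a_\beta D^\beta\varphi(t_0)$. By (1) and Lemma 3.4,
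$$|\psi|_{\sigma_0/2}\le(CK)^{\gamma K}e^{C\Lambda}\le e^{C'\Lambda},\qquad\|h(s_0,\cdot\,;s)-\psi/\varphi(s_0)\|_\infty\le e^{-K+o(K)}.$$
The energy estimate then yields $|a(t)|_{\sigma_0/2}\le e^{C\Lambda}$ for $t\ge s_0$. By (4),
$$\mathcal L(a/\varphi)=\frac{(I-P_2)(Fa)}{2\nu\varphi}.$$
We also have $\|(I-P_2)f\|_\infty\le Ce^{-cC_0^\theta\Lambda}|f|_{\sigma_0/2}$. So this residual and the projection of $\psi$ together contribute at most $\exp(C\Lambda-cC_0^\theta\Lambda)$ in (5). Here $c$ and $C$ do not depend on $C_0$, and $\Lambda\ge K$. □

We can now prove the main result.

THEOREM 3.8 *Let $B_1,\dots,B_m$ be of Gevrey class $\gamma\in(1,2)$, and let $T,R>0$. For every $\nu\in(0,1]$ and $\varepsilon=e^{-L}\in(0,\frac12)$ there is a reduced adjoint of order*
$$\ell\le C\,L^{2d\gamma(3\gamma-2)}$$
*such that, for all admissible pairs and all $r$,*
$$\|w-\tilde w\|_{L^\infty(0,T)}+\|w-\tilde w\|_{L^2(0,T)}\le\varepsilon\|r\|_* .$$
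*It has a single transfer time $t_0$, and on either side of it*
$$\tilde A(t)=A_0+\sum_{j=1}^mu_j(t)A_j$$
*with constant matrices $A_j$. These matrices and $t_0$ do not depend on $G$, $u$ or $y$. The input, output and transfer maps depend on the state only through the current value of $\varphi$.*

*If $\nu\le cL^{2-4\gamma}$, then $\ell\le CL^{2d\gamma}$. In this case the state enters only through the input map, by way of polynomials in $y(t)$ and its spatial derivatives.*

*Proof* Take $N=\lceil CL^\gamma\rceil$ with $C$ large. By Lemmas 3.4, 3.6 and 3.7,
$$|h_j-\tilde h_j|\le\frac{\varepsilon}{\sqrt m\,(1+\sqrt T)}\qquad\text{for }0<s\le t\le T .$$
Choose real bases $f_1,\dots,f_\ell$ of the two spaces in use, padding the smaller one with zeros. Let $\tilde A(t)$ be the matrix of $-P_i\mathcal K_i$, and let $\tilde B(s)$ contain the starting values for $B_1,\dots,B_m$. Set
$$(\tilde C(t)r)_k=-\langle\operatorname{div}r,\,Q_if_k\rangle .$$
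Let $U(t,s)$ be the evolution matrix of $\tilde A$, including the transfer. Then
$$\tilde p(s)=\int_s^TU(t,s)^\top\tilde C(t)r(t)\,dt$$
solves (8), and $\tilde w$ is given by (7) with $\tilde h_j$ in place of $h_j$. This proves the error bound.

The spaces $X_0$ and $X_1$ have dimension $O(N^{2d})$, and
$$\dim X_2\le C\Lambda^{d\gamma}\le CN^{2d(3\gamma-2)}.$$
Finally, $\nu$ is small if $\nu\le cN^{-2-2\delta}$, and $\gamma(2+2\delta)=4\gamma-2$. The structural statements can be read off from Algorithm 3.3. □

*Remark 3.9* For the sensors of Example 2.2(i), consider the Hankel operator that maps $\eta\in L^2(t,T)$ to $w|_{(0,t)}$, where $r=\mathcal C^\star\eta$. Its singular values govern time-varying balanced truncation [15]. The corresponding operator of (8) has rank at most $\ell$. Hence the $\ell$-th singular value is at most $C\exp(-c\,\ell^{1/(2d\gamma(3\gamma-2))})$, uniformly in $t$, $\nu$ and the admissible pair. Here $C$ also depends on the sensors.

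We now apply the reduced adjoint to a control problem as in Example 2.2. For a given starting control $u^0$, the value $\mathcal J(u^0)$ is bounded uniformly in $\nu$. We can therefore fix $R\ge\|\nabla G\|_\infty$ with $\alpha R^2\ge2\mathcal J(u^0)$ for all $\nu$.

**Algorithm 3.10** Phase space descent method

1. Compute the matrices $A_j$ of Theorem 3.8 for the error $\min\{\varepsilon/R_1,\frac14\}$.
2. FOR $k=0,1,\dots$

   (a) solve the state equation for $u^k$, then solve (8), and put $g_k=\alpha u^k+\tilde w$;

   (b) stop if $\|g_k\|_{L^2}\le2\varepsilon$;

   (c) set $u^{k+1}=u^k-\tau_kg_k$, with the largest $\tau_k\in\{1,\frac12,\frac14,\dots\}$ such that $\mathcal J(u^{k+1})\le\mathcal J(u^k)-\frac14\tau_k\|g_k\|_{L^2}^2$.

   END FOR

COROLLARY 3.11 *In the setting of Example 2.2, Algorithm 3.10 stops for every $\nu\in(0,1]$ at a control with $\|\mathcal J'(u)\|_{L^2}\le3\varepsilon$. The order of its adjoint system is $O(L^{2d\gamma(3\gamma-2)})$ as $\varepsilon\to0$, uniformly in $\nu$.*

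*Proof* The cost decreases, so all iterates are admissible and $\|g_k-\mathcal J'(u^k)\|\le\varepsilon$. This gives the bound at termination. Before termination, $(\mathcal J'(u^k),g_k)\ge\frac12\|g_k\|^2$. The $g_k$ are bounded by (5) and (7).

For fixed $\nu$, the Feynman–Kac formula shows that $\varphi$ and $\nabla\varphi$ are entire $L^\infty$-valued functions of $u$, bounded on bounded sets. On real bounded sets $\varphi$ is bounded away from zero, so $\mathcal J'$ is Lipschitz there. The steps $\tau_k$ are thus bounded below, and each iteration lowers $\mathcal J\ge0$ by a fixed amount. □

The number of iterations in this corollary may depend on $\nu$.

## 4 Lower bounds

In this section the input $r$ is arbitrary, as it is for full observation with varying target $z$. The proofs use only inputs that are smooth gradient fields in space. We fix $t=\min\{1,T/2\}$.

### 4.1 *Optimality of the exponent*

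Let $\chi$ be a cutoff function in all Gevrey classes $\gamma>1$, supported in $(-\pi,\pi)^d$ and equal to one on $[-2,2]^d$.

THEOREM 4.1 *Let $m=d+1$, $B_j=\frac12\chi x_j^2$ for $j\le d$, and $B_{d+1}=\chi e^{x_1+\dots+x_d}$. For all $T,R>0$ and all sufficiently small $\varepsilon=e^{-L}$,*
$$\ell(\varepsilon)\ge c\,(L/\log^2L)^{2d}.$$
*Consequently, $\ell(\varepsilon)=L^{2d+o(1)}$ for these actuators.*

*Proof* Let $n$ be large and $q=n^{2d}$. Choose equally spaced times $s_1,\dots,s_q$ spanning $[t/4,t/2]$, and points $x^0_1,\dots,x^0_q\in[-\frac12,\frac12]^d$ at mutual distances at least $1/q$. With $\mathbf 1=(1,\dots,1)\in\mathbb R^d$, define the points
$$\eta_a^0=(\mathbf 1,(s_a-t)\mathbf 1),\qquad\zeta_b^0=(x_b^0,0)$$
of $\mathbb R^{2d}$. We write $h=h_{d+1}$.

*Realization of an exponential kernel.* Let $\eta_a$ and $\zeta_b=(x_b,v_b)$ be any points within $q^{-4}$ of $\eta_a^0$ and $\zeta_b^0$. Add bumps of width $c/q$ at the times $s_a$ to the function $s-t$. In this way we obtain smooth functions $\vartheta_j$, $j\le d$, at $C^3$ distance $O(1/q)$ from $s-t$, such that $f_j=(\vartheta_j')^{-1/2}$ satisfies
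$$f_j(s_a)=\eta_{a,j},\qquad(\vartheta_jf_j)(s_a)=\eta_{a,d+j}.$$
Put $u_j=f_j''/f_j=O(1/q)$ and $u_{d+1}=0$. Both $f_j$ and $\vartheta_jf_j$ solve $X''=u_jX$, with Cauchy data $(1,0)$ and $(0,1)$ at time $t$. Hence the solution of $X''=\nabla F(s,X)$ with $(X,X')(t)=\zeta_b$ is
$$X_j=f_jx_{b,j}+\vartheta_jf_jv_{b,j}.$$
Indeed, this curve stays in $[-2,2]^d$. It satisfies $\sum_jX_j(s_a)=\eta_a\cdot\zeta_b$.

Again using bumps, choose a smooth periodic $H$ with $\nabla H(x_b)=v_b$ and $\|H\|_{C^2}=O(1/q)$. Since $\nabla^2H$ and $\nabla^2F$ are small, the method of characteristics gives a smooth potential solution $y^0$ of the inviscid equation on $[0,t]$ with $y^0(t)=\nabla H$. Define $G$ by $\nabla G=y^0(0)$. Then $(G,u)$ is admissible for large $n$. The inviscid kernel $h^0$ is constant along characteristics, so
$$h^0(t,x_b;s_a)=e^{\eta_a\cdot\zeta_b}. \tag{24}$$
For the viscous solution with these data,
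$$\mathcal L(y-y^0)=-((y-y^0)\cdot\nabla)y^0+\nu\Delta y^0,\qquad\mathcal L(h-h^0)=-(y-y^0)\cdot\nabla h^0+\nu\Delta h^0 .$$
By (5) and Gronwall's inequality, $h\to h^0$ uniformly as $\nu\to0$.

*Choice of the points.* Let $\eta_a^1$ and $\zeta_b^1$ each enumerate the grid $\{0,\frac1n,\dots,\frac{n-1}n\}^{2d}$. Let $g(\lambda)$ be the determinant of the matrix $(e^{\eta_a\cdot\zeta_b})$ for
$$\eta_a=(1-\lambda)\eta_a^0+\lambda\eta_a^1,\qquad\zeta_b=(1-\lambda)\zeta_b^0+\lambda\zeta_b^1 .$$
At $\lambda=1$ this matrix is the $2d$-fold Kronecker power of the Vandermonde matrix $(e^{jk/n^2})_{0\le j,k<n}$, whose determinant is at least $n^{-n^2}$. Thus $|g(1)|\ge e^{-Y}$ with $Y=2dqn\log n$. For complex $|\lambda|\le16$ and large $n$ we have $|g(\lambda)|\le q!\,C^q\le e^Y$.

Let $\lambda_0=cq^{-4}$ and $k=\lceil2Y\rceil$. On $[0,1]$, the Taylor polynomial of degree $k$ approximates $g$ within $e^Y(\lambda/16)^k$. By Chebyshev's inequality for polynomials, its modulus at $1$ is at most $(4/\lambda_0)^k$ times its maximum on $[0,\lambda_0]$. Therefore
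$$e^{-Y}\le(4/\lambda_0)^k\max_{[0,\lambda_0]}|g|+2e^Y4^{-k}.$$
The last term is less than $\frac12e^{-Y}$. So some $\lambda\in[0,\lambda_0]$ has $|g(\lambda)|\ge\exp(-Cqn\log^2n)$, and the corresponding points are allowed in the first step. All singular values of the matrix (24) are at most $Cq$. It follows that
$$\sigma_{\lceil q/2\rceil}\ge\exp(-Cn\log^2n). \tag{25}$$

*Rank argument.* Suppose that for every $\nu$ there is a reduced adjoint of order $\ell$ with error $\varepsilon$. For inputs supported in $(t,T)$, the restriction of $\tilde w_{d+1}$ to $(0,t)$ lies in a space of dimension at most $\ell$. Take $r=\tau^{-1}\mathbf 1_{(t,t+\tau)}\,r_0(x)$, where $-\operatorname{div}r_0$ is a mollification of the difference of the Dirac measures at $x_b$ and $x_1$. Let $\tau$ and the mollification width tend to zero. By (7), $h(t,x_b;\cdot)-h(t,x_1;\cdot)$ lies within $2\varepsilon$ of that space in $L^2(0,t)$.

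For small $\nu$, all functions $h^0(t,x_b;\cdot)$ are therefore within $3\varepsilon$ of a space of dimension $\ell+1$. They have Lipschitz constant at most $C$. Averaging over the intervals $(s_a,s_a+\varepsilon^{2/3})$ shows that the matrix (24) is within $Cq\varepsilon^{2/3}$ of a matrix of rank at most $\ell+1$. For $n=\lfloor cL/\log^2L\rfloor$ with small $c$, this distance is less than the right side of (25). Hence $\ell+1\ge q/2$.

The last assertion follows from Theorem 3.8 by letting $\gamma\to1$. □

### 4.2 *Fixed projections*

A Petrov–Galerkin projection of (6) with a fixed test space has a constant input map, whatever is done with the state-dependent terms. The next theorem rules out uniform convergence for all such systems.

THEOREM 4.2 *Let $B_1$ be nonconstant. There is $c_*>0$ with the following property. For every $\ell$ and all sufficiently small $\nu$, no reduced adjoint of order $\ell$ whose input map $\tilde C$ is independent of time, $G$ and $u$ has error $c_*$.*

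*Proof* We may assume that $\partial_1B_1(x^*)\ne0$ at some point $x^*$. Take $u=0$ and, up to an additive constant,
$$G_a(x)=-v\operatorname{dist}(x_1-a,2\pi\mathbb Z),$$
with a fixed small $v>0$. Under the probability measure of Lemma 3.2,
$$h_1(t,x;s)=\mathbb E\,B_1\Big(\xi+\frac st(x-\xi)+\sqrt{2\nu}\,b_s\Big).$$
If $0<\pm(x_1-a)\le1$, then $S$ has the unique minimizer $\xi=x\pm tve_1$. By Laplace's method, the mean $\bar h_a(x)$ of $h_1(t,x;\cdot)$ over $(0,t)$ tends, as $\nu\to0$, to
$$H_\pm(x)=\frac1t\int_0^tB_1(x\pm\tau ve_1)\,d\tau .$$
On a short segment through $x^*$ parallel to $e_1$ we have $|H_+-H_-|\ge c_1>0$.

Choose $q$ points on this segment and $q-1$ values of $a$ that interlace their first coordinates. For small $\nu$, choose narrow mollifiers $\psi_1,\dots,\psi_q$ at these points. Then the vectors $(\int\bar h_a\psi_b\,dx)_b\in\mathbb R^q$ are bounded by $\|B_1\|_\infty$ and are $c_1/2$-separated in the maximum norm.

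For $\lambda\in\mathbb R^q$ with zero sum, put $r_\lambda=\nabla\Delta^{-1}\sum_b\lambda_b\psi_b$. The vectors $\lambda$ with zero sum and $\tilde Cr_\lambda=0$ form a subspace of codimension at most $\ell+1$. For such $\lambda$, the input $\tau^{-1}\mathbf 1_{(t,t+\tau)}r_\lambda$ produces $\tilde w=0$. If the system has error $c_*=c_1\sqrt t/8$, letting $\tau\to0$ in (7) gives
$$\Big|\sum_b\lambda_b\int\bar h_a\psi_b\,dx\Big|\le\frac{c_1}8\sum_b|\lambda_b| .$$
By duality, all $q-1$ vectors lie within $c_1/8$ of one space of dimension at most $\ell+1$. A ball of fixed radius in that space then contains $q-1$ points that are $c_1/4$-separated. Comparing volumes gives $q-1\le C^{\ell+1}$, which is false for large $q$. □

## 5 Conclusions

For periodic potential Burgers flows with finitely many Gevrey actuators, a fixed horizon and bounded data, we have shown the following.

- Given the exact state, gradients can be obtained from an adjoint system of polylogarithmic order, uniformly in the viscosity. Its system matrices are computed once, without snapshots. For actuators in all Gevrey classes, the worst-case exponent is $2d$, the dimension of the phase space.
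- For distributed observation, fixed projections cannot achieve this. It is the input map that has to follow the state, while the system matrices need not.
- The results concern the order of the reduced system at the continuous level. The input map uses high derivatives of the state, and we make no claim about the cost or conditioning of its evaluation on a mesh. Point actuators, as used in the Burgers experiments of [4], and nonquadratic fluxes are not covered.
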